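# Non-crossing Quantile Layers Destabilize Temporal-Difference Learning: Exact Critical Discount Factors and a Convergent Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-crossing output layers keep the $K$ quantile estimates of a distributional reinforcement learning agent in order. We show that backpropagating through them destroys the convergence guarantee of quantile temporal-difference learning, even for tabular, on-policy evaluation. For every smooth full-rank layer, we give an exact formula for the discount factor above which the fixed point can be unstable. It is at most $1/\sqrt2$ for every such non-crossing layer with a location parameter. It equals $K^{-1/2}$ for cumulative gaps, is of order $K^{-5/6}$ for the mean-and-gaps layer of the NQ network, and is zero for the cumulative softmax layer when $K\ge3$. Every smooth full-rank non-crossing layer can also slow the mean dynamics by a factor exponential in the horizon. In contrast, a sorting layer converges for every discount factor and all reward distributions.

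## 1 Introduction

Quantile-based distributional reinforcement learning (DRL) represents a return distribution by $K$ quantiles and learns them from bootstrapped targets (Dabney et al., 2018). Unconstrained estimates may cross, so several architectures enforce their order in the last layer. Zhou et al. (2020) use a scaled cumulative softmax, and Padilla et al. (2022) add positive gaps to the lowest quantile. The non-crossing quantile (NQ) network of Shen et al. (2025) outputs the mean of the quantiles together with positive gaps.

Shen et al. (2025) analyze exact empirical risk minimizers, for which only the set of representable functions matters. They note that gaps produced by a ReLU can vanish, adopt a strictly positive activation, and leave the choice among activations and architectures open. An agent, however, takes gradient steps through the layer toward a moving target. Without the layer, this procedure is quantile temporal-difference learning (QTD), which converges in every tabular problem (Rowland et al., 2024). We ask which non-crossing layers preserve this guarantee. Our contributions are as follows.

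(a) We determine the critical discount factor of any smooth full-rank output layer. Stability holds at all discount factors if and only if the gradients of the $K$ outputs are orthogonal. A non-crossing layer with a location parameter can be unstable at every discount factor above $1/\sqrt2$.

(b) We evaluate the critical discount factor for the three architectures above; see Table 1. For the two gap layers, whenever $\gamma>2/\sqrt K$ there is a three-state problem on which the stochastic algorithm almost surely has no limit, from any initialization.

(c) For every smooth full-rank non-crossing layer, we construct an acyclic problem with $H$ states on which the mean dynamics are slower than those of QTD by a factor of order at least $2^H/H^2$. A strictly positive activation does not prevent this.

(d) We prove that sorting, which is non-crossing but not smooth, has neither defect. It converges almost surely and satisfies a finite-sample bound, without density or moment conditions.

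**Table 1.** Critical discount factors of tabular quantile TD learning through an output layer.

| Layer | Non-crossing | Critical discount factor |
|---|---|---|
| Identity (Dabney et al., 2018) | No | $1$ (Rowland et al., 2024) |
| Lowest quantile and gaps (Padilla et al., 2022) | Yes | $K^{-1/2}$ |
| Mean and gaps (Shen et al., 2025) | Yes | of order $K^{-5/6}$, and at most $K^{-1/2}$ |
| Cumulative softmax (Zhou et al., 2020) | Yes | $0$ for $K\ge 3$ |
| Any regular layer with a location parameter | Yes | at most $1/\sqrt2$ |
| Sorting | Yes | converges for all $\gamma<1$ |

Section 2 reviews related work and Section 3 sets up the problem. Section 4 characterizes stability. Section 5 treats convergence time and sorting, and Section 6 concludes. All proofs are in the appendix.

## 2 A Review of Non-crossing Methods and Temporal-Difference Theory

Statistical analyses of deep quantile methods, including Padilla et al. (2022), Shen et al. (2025) and Kuang et al. (2026), study fitted estimators. The incremental algorithm has been analyzed for unconstrained tables. Rowland et al. (2024) prove almost sure convergence, Cheng et al. (2026a) give finite-sample bounds, and Cheng et al. (2026b) attain minimax rates with level-dependent step sizes. Such step sizes form a diagonal preconditioner. Our results show that diagonal preconditioners are the only symmetric positive definite ones, acting across levels, that are stable in every problem.

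Sorting as a remedy for crossing is studied by Chernozhukov et al. (2010). Lhéritier and Bondoux (2022) train unsorted outputs with the Cramér loss and show that, on ordered outputs, its gradient is collinear with that of the check loss. At midpoint levels, the sorting update of Section 5.2 is therefore the tabular form of their method. Our contribution there is the convergence guarantee. Its proof combines the maximum-norm argument of Rowland et al. (2024) with an exponential drift bound in the manner of Hajek (1982).

Classical examples of TD divergence share parameters across states (Baird, 1995; Tsitsiklis and Van Roy, 1997; see also Antrobius and Zhang, 2026). Achiam et al. (2019) relate divergence to off-diagonal entries of the tangent kernel. In our setting no parameter is shared across states, and the fixed point is exactly representable. Our stability criterion adapts the small-gain method of control theory (Zames, 1966; Doyle, 1982). The new steps are to realize the worst-case feedback by a reward distribution and to evaluate the gain of each layer.

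The exponential slowdown is analogous to that of softmax policy gradient (Li et al., 2023). Its proof uses a dual coordinate, as in the correspondence between reparameterization and mirror descent (Amid and Warmuth, 2020).

## 3 Methodology

### 3.1 Background and problem formulation

Fix $K\ge2$ and levels $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=1$, and let $\kappa=\min_k(\tau_{k+1}-\tau_k)$. A Markov reward process (MRP) has a set $\mathcal S$ of $n$ states and a discount factor $\gamma\in(0,1)$. From state $s$ it draws a reward $R$ and a successor $S'\in\mathcal S\cup\{\dagger\}$, where $\dagger$ denotes termination. An MRP is a decision process with one action, so our negative results also apply to control.

For an array $\theta=(\theta_k(s))$ of estimates, with $\theta(\dagger)=0$, the Bellman target at $s$ has distribution function
$$F_{s,\theta}(y)=\frac1K\sum_{j=1}^K\mathbb P_s\big(R+\gamma\theta_j(S')\le y\big).$$
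Replacing each $\theta_k(s)$ by the smallest $\tau_k$-quantile of $F_{s,\theta}$ is a $\gamma$-contraction in the maximum norm, and the same holds for the largest quantile. We denote the two fixed points by $\theta^-$ and $\theta^+$, and write $\theta^*$ when they agree.

We call an MRP *smooth* if, given each pair $(s,S')$, the reward has an everywhere positive $C^\infty$ density. In that case $\theta^-=\theta^+$.

### 3.2 Non-crossing layers

A *layer* is a map $\phi$ from an open set $\mathcal W\subseteq\mathbb R^P$ to $\mathbb R^K$. It is *non-crossing* if $\phi_1\le\dots\le\phi_K$. It is *regular* if its Jacobian $J(w)$ is locally Lipschitz and has rank $K$ everywhere. Its Gram matrix is then positive definite:
$$M(w)=J(w)J(w)^\top,\qquad M_{jk}=\langle\nabla\phi_j,\nabla\phi_k\rangle .$$
A regular non-crossing layer has no ties, because two gradients would coincide at a tie.

Let $\sigma:\mathbb R\to(0,\infty)$ be an increasing bijection whose derivative is positive and locally Lipschitz, with $\sup\sigma'=1$. Necessarily $\inf\sigma'=0$. Examples are $\mathrm{ELU}+1$ and softplus. A *gap layer* maps $w=(v,g_2,\dots,g_K)$ to the vector determined by
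$$a^\top\phi=v,\qquad \phi_k-\phi_{k-1}=\sigma(g_k).$$
The *anchored* layer has $a=e_1$, as in Padilla et al. (2022). The *NQ layer* has $a=\mathbf 1/K$, as in Shen et al. (2025), whose additional input $g_1$ cancels from the output.

The *softmax layer* of Zhou et al. (2020) is
$$\phi_k(v,\rho,z)=v+\rho\sum_{l\le k}\pi_l,\qquad \pi=\operatorname{softmax}(z),$$
considered on the set $\rho>0$ where its ReLU is active. All three layers are regular.

### 3.3 Training through a layer

Each state has its own parameter $w(s)$, and $\theta(s)=\phi(w(s))$. At step $t$ we draw $S_t$ independently from a positive distribution $\mu$, observe $(R_t,S'_t)$, and update
$$w_{t+1}(S_t)=w_t(S_t)+\alpha_tJ(w_t(S_t))^\top\hat h,\qquad 
\hat h_k=\tau_k-\frac1K\sum_{j=1}^K\mathbf 1\{R_t+\gamma\theta_{t,j}(S_t')<\theta_{t,k}(S_t)\}.\tag{1}$$
This is a gradient step on the check loss with the target held fixed. The identity layer gives QTD. As in Rowland et al. (2024), the mean dynamics are
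$$\dot w(s)=\mu(s)J(w(s))^\top h(s),\qquad 
h_k(s)\in\big[\tau_k-F_{s,\theta}(\theta_k(s)),\ \tau_k-F_{s,\theta}(\theta_k(s)-)\big].\tag{2}$$
For a smooth MRP and a regular layer, (2) is an ordinary differential equation. Its equilibria are exactly the parameters whose output is $\theta^*$.

## 4 Stability Guarantees

**Definition 1.** The *critical discount factor* $\gamma_c(\phi)$ of a regular layer is the infimum of those $\gamma$ for which (2) has a Lyapunov unstable equilibrium for some smooth MRP and some $\mu$. It equals $1$ if there is no such $\gamma$.

### 4.1 The critical discount factor of an arbitrary layer

Write $i=\sqrt{-1}$, and let $\|\cdot\|_\infty$ denote the maximum absolute row sum. Define the *gain*
$$\Gamma(M)=\sup_{D}\big\|(D+iM^{-1})^{-1}D\big\|_\infty,\qquad \Gamma(\phi)=\sup_w\Gamma(M(w)),$$
where $D$ ranges over positive diagonal matrices. Letting $D\to\infty$ shows that $\Gamma\ge1$.

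**Theorem 1.** *Every regular layer satisfies $\gamma_c(\phi)=1/\Gamma(\phi)$. More precisely:*

*(i) If $\gamma\,\Gamma(\phi)<1$, then for every smooth MRP and every $\mu$, every equilibrium of (2) is stable. The outputs of nearby solutions converge exponentially fast to $\theta^*$.*

*(ii) If $n\ge3$ and $\gamma\,\Gamma(\phi)\cos(\pi/n)>1$, there is a smooth $n$-state MRP, with uniform on-policy distribution $\mu$, for which (2) has an unstable equilibrium. Its linearization has an eigenvalue with positive real part.*

The gain measures how much a state can amplify oscillating errors in its targets. Under QTD each quantile follows only its own target, and the gain is one. Through a layer, each quantile is also dragged by the others, and suitably phased errors add up. The proof shows that (ii) remains true with a Polyak-averaged target network of any fixed rate.

### 4.2 Instability of smooth non-crossing layers

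**Theorem 2.** *Let $\phi$ be regular.*

*(i) For every $w$ and $j\ne k$,*
$$\gamma_c(\phi)\le\big(1+M_{jk}(w)^2/M_{jj}(w)^2\big)^{-1/2}.$$
*Moreover, $\gamma_c(\phi)=1$ if and only if $M(w)$ is diagonal for all $w$.*

*(ii) If $\phi$ is non-crossing, $\mathcal W=\mathbb R^P$, and $\inf_w\|\nabla\phi_j(w)\|>0$ for some $j$, then $\gamma_c(\phi)\le1/\sqrt2$.*

The gradient condition in (ii) holds whenever one parameter is a common additive shift of the outputs. The constant $1/\sqrt2$ is attained by the anchored layer with $K=2$, by Theorem 3 below.

Instability does not require a saturated activation. For the NQ layer with $K=2$, in the linear region of $\mathrm{ELU}+1$, we have $M_{11}=5/4$ and $M_{12}=3/4$. This already gives instability for $\gamma>5/\sqrt{34}\approx0.86$.

### 4.3 Dependence on the number of quantiles

**Theorem 3.** *There is a universal constant $C$ such that the following hold.*

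*(i) The anchored layer has $\gamma_c=K^{-1/2}$.*

*(ii) The NQ layer has $\tfrac14K^{-5/6}\le\gamma_c\le\min\{K^{-1/2},\,CK^{-5/6}\}$.*

*(iii) The softmax layer has $\gamma_c=0$ for $K\ge3$.*

The anchored and NQ layers represent the same vectors, so an analysis of exact minimizers over these vectors cannot distinguish them. Yet centering the gaps costs a further factor of order $K^{1/3}$. Neither result depends on the choice of $\sigma$. For these two layers, instability implies failure of the stochastic algorithm itself.

**Corollary 1.** *Let $\phi$ be the anchored or NQ layer, with $\sigma=\mathrm{ELU}+1$ or softplus. Suppose $n\ge3$ and $\gamma\cos(\pi/n)>\gamma_c(\phi)$. There is a smooth $n$-state MRP, sampled from its on-policy distribution, with the following property. For every initialization and all step sizes $\alpha_t=\alpha_0(t+1)^{-\beta}$ with $\alpha_0>0$ and $1/2<\beta\le1$, the iterates (1) satisfy*
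$$\mathbb P(\theta_t\text{ converges})=0 .$$

With $K=200$, the value used in the Atari experiments of Shen et al. (2025), three states suffice for every $\gamma\ge0.15$. With $\gamma=0.99$, five states suffice for every $K\ge2$.

## 5 Convergence Time and a Convergent Layer

### 5.1 Exponential slowdown

The instability above comes from cycles in the MRP. The next result needs no cycles and no condition on the gradients beyond regularity. We sample states uniformly and measure time in sweeps, so that $\mu(s)$ is replaced by $1$ in (2).

**Theorem 4.** *Let $\phi$ be a regular non-crossing layer on $\mathbb R^P$. Fix $w^\circ$, and put $\theta^\circ=\phi(w^\circ)$ and $\Delta=\theta^\circ_K-\theta^\circ_{K-1}$. There is $u_*>0$ with the following property. For every $H\ge2$ and $\gamma\in[1-\frac1{2H},1)$, there are $\delta>0$ and an acyclic MRP on $\{1,\dots,H\}$, with finitely supported rewards and a unique fixed point $\theta^*$, such that:*

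*(i) Every solution of (2) started from $w^\circ$ at all states satisfies*
$$\theta^*_K(H)-\theta_K(H)\ge H\Delta\qquad\text{for all } t\le(2^H-1)\,u_*/\delta .$$

*(ii) For the identity layer started from $\theta^\circ$, the estimates never cross, and they equal $\theta^*$ for all $t\ge8H^2\Delta/\delta$.*

*For the anchored and NQ layers, one can take $u_*=\Delta$ and $\delta=\kappa/(6K)$.*

The rewards are bounded by $8H\Delta$ plus a constant depending on $\theta^\circ$, so the error in (i) is a fixed fraction of the reward range. For the levels $\tau_k=k/(K+1)$ of Shen et al. (2025), the error relative to the true return quantile is at least as large.

The cause is simple. A gap that has been pushed shut for a time $t$ needs the same time to reopen under an equal force. Each state pushes its gap shut while it waits for its successor, so the waiting time doubles from state to state.

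### 5.2 Guarantees for sorting

Let $\phi(w)$ be the increasing rearrangement of $w\in\mathbb R^K$, and let $J(w)$ be a permutation matrix that sorts $w$. Then $M=I$, and (1) becomes
$$\theta_{t+1}(S_t)=\operatorname{sort}\big(\theta_t(S_t)+\alpha_t\hat h\big).\tag{3}$$
Let $\operatorname{dist}(\theta)$ be the largest entry of $\max\{\theta-\theta^+,\theta^--\theta,0\}$. For $\varepsilon>0$, put $\varepsilon'=(1-\gamma)\varepsilon/2$ and
$$\eta=\min_{s,k}\min\Big\{F_{s,\theta^+}\big((\theta_k^+(s)+\varepsilon')-\big)-\tau_k,\ \ \tau_k-F_{s,\theta^-}\big(\theta_k^-(s)-\varepsilon'\big)\Big\}.$$
By the definition of $\theta^\pm$, we have $\eta>0$ in every MRP. Let $\nu=\eta\min_s\mu(s)$.

**Theorem 5.** *Consider (3) in an arbitrary MRP, with deterministic step sizes $0<\alpha_t\le\bar\alpha$. If $\sum_{t<N}\alpha_t\ge4\operatorname{dist}(\theta_0)/\nu$, then*
$$\mathbb P\big(\operatorname{dist}(\theta_N)>2\varepsilon\big)\le\frac{26nK}{\nu}\exp\Big(-\frac{\eta(1-\gamma)\varepsilon}{4\bar\alpha}\Big).$$
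*If $\alpha_t=\alpha_0(t+1)^{-\beta}$ with $0<\beta\le1$, then $\operatorname{dist}(\theta_t)\to0$ almost surely.*

Sorting therefore converges on the MRP of Corollary 1 with the same step sizes. On the MRP of Theorem 4 we have $\eta\ge\delta$, so the required number of samples is polynomial in $H$, $1/\delta$, $\Delta/\varepsilon$ and $1/(1-\gamma)$.

## 6 Conclusion

In temporal-difference learning, the way in which quantiles are kept ordered affects whether learning succeeds. We have determined the exact stability threshold of every regular layer. We have also shown that every regular non-crossing layer on $\mathbb R^P$ can be exponentially slow, and that sorting retains the guarantees of QTD.

The negative results are worst-case statements about plain gradient steps on the check loss. They do not contradict guarantees for exact minimizers or good performance on particular benchmarks, and they do not cover Adam or Huberized losses. Corollary 1 does not bound the size of the persistent fluctuations. Theorem 4 concerns the mean dynamics and gives no lower bound at a fixed step size. It remains open whether regular non-crossing layers with a location parameter and full range can keep $\gamma_c$ bounded away from zero as $K$ grows.

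# Appendix

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Let $w^*$ be an equilibrium, $M_s=M(w^*(s))$ and $u=\theta-\theta^*$, with $u(\dagger)=0$. Let $f_{ss'}$ be the reward density on the transition from $s$ to $s'$. Up to $O(\|u\|^2)$,
$$\mu(s)h_l(s)=-\frac{\mu(s)}K\sum_{s',j}\mathbb P_s(S'=s')\,f_{ss'}\big(\theta_l^*(s)-\gamma\theta_j^*(s')\big)\,\big(u_l(s)-\gamma u_j(s')\big).\tag{4}$$
The right side has the form $-D_s(u(s)-\gamma(Gu)(s))$, where $D_s$ is positive diagonal and $G$ is nonnegative with row sums at most one. The linearized output dynamics are $\dot u=Au$, where
$$(Au)(s)=-M_sD_s\big(u(s)-\gamma(Gu)(s)\big).$$
For $\operatorname{Re}\lambda\ge0$, the matrix $D_s+\lambda M_s^{-1}$ has positive definite Hermitian part and is therefore invertible. Hence $Au=\lambda u$ is equivalent to
$$u(s)=\gamma\,T_s(\lambda)(Gu)(s)\ \text{ for all } s,\qquad T_s(\lambda)=(D_s+\lambda M_s^{-1})^{-1}D_s.\tag{5}$$

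**Part (i).** For $\omega>0$, applying the definition of $\Gamma$ to $D_s/\omega$ gives $\|T_s(i\omega)\|_\infty\le\Gamma(\phi)$. Conjugation extends this to $\omega<0$, and $T_s(0)=I$. Each absolute row sum of $T_s$ is subharmonic in the right half-plane, continuous up to its boundary, and vanishes at infinity. By the maximum principle, $\|T_s(\lambda)\|_\infty\le\Gamma(\phi)$ whenever $\operatorname{Re}\lambda\ge0$. Then (5) gives $\|u\|_\infty\le\gamma\Gamma(\phi)\|u\|_\infty$, so $u=0$. Thus all eigenvalues of $A$ have negative real part.

Near $w^*$ we have $\dot u=Au+O(\|w-w^*\|\,\|u\|)$ and $\|\dot w\|=O(\|u\|)$. A quadratic Lyapunov function for $A$ shows that $u$ decays exponentially while $w$ remains in a small ball around $w^*$. The length of the path of $w$ during that time is $O(\|u(0)\|)$. A solution starting close enough therefore never leaves the ball, which proves (i).

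**Part (ii).** Write $T(\lambda)=(D+\lambda M(w)^{-1})^{-1}D$. By hypothesis and continuity, there are $w$, $D$, a row $k$ and $\lambda$ near $i$ with $\operatorname{Re}\lambda>0$ such that
$$\gamma\cos(\pi/n)\sum_l|T_{kl}(\lambda)|>1.\tag{6}$$
This condition is open in $w$, and $\phi$ is an open map. We may therefore assume that the $K^2$ numbers
$$t_{lj}=\theta_l^\circ-\gamma\theta_j^\circ,\qquad \theta^\circ=\phi(w),$$
are distinct. Indeed, for $0<\gamma<1$ each coincidence confines $\theta^\circ$ to a hyperplane.

*Step 1: the feedback.* By (6), there is $\zeta\in\mathbb C^K$ with $|\zeta_l|\le\cos(\pi/n)$ and $\gamma(T(\lambda)\zeta)_k=1$. The convex hull of the $n$th roots of unity contains the disc of radius $\cos(\pi/n)$. Hence
$$\zeta_l=\sum_{m\in\mathbb Z_n}q_l(m)e^{2\pi im/n}$$
for some probability vectors $q_l$. On $\mathcal S=\mathbb Z_n$, define
$$(Gu)_l(s)=\sum_mq_l(m)\,u_k(s+m).$$
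The array $u(s)=e^{2\pi is/n}\gamma T(\lambda)\zeta$ has $u_k(s)=e^{2\pi is/n}$ and $(Gu)(s)=e^{2\pi is/n}\zeta$, so it satisfies (5). Thus $\lambda$ is an eigenvalue of the matrix $A_0$ built from this $G$, with $D_s=D$ and $M_s=M(w)$.

*Step 2: the MRP.* Put $p=\kappa/2$. From $s$, the process moves to $s+m$ with probability $p/n$ for each $m\in\mathbb Z_n$, with reward distribution function $F_m$. With probability $1-p$ it terminates, with reward distribution function $F_\dagger$. If episodes start uniformly, the on-policy distribution is uniform by symmetry.

A distribution function with a positive $C^\infty$ density can be given any positive slopes, and any strictly increasing values in $(0,1)$, at finitely many distinct points. For $\epsilon>0$, choose $F_m$ with
$$F_m'(t_{lj})=\epsilon+\frac{n^2K}{p}D_{ll}\,q_l(m)\,\mathbf 1\{j=k\}.$$
Let $b_l=\frac p{nK}\sum_{m,j}F_m(t_{lj})\in(0,p)$, and choose $F_\dagger$ with
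$$F_\dagger(\theta_l^\circ)=\frac{\tau_l-b_l}{1-p},\qquad F_\dagger'(\theta_l^\circ)=\epsilon .$$
Since $p<\kappa$, these values lie in $(0,1)$ and increase strictly in $l$.

By construction, $h=0$ when $w(s)=w$ for all $s$. By (4), the matrix $A$ at this equilibrium tends to $A_0$ as $\epsilon\to0$. For small $\epsilon$ it therefore has an eigenvalue with positive real part.

*Step 3: instability.* Let $\mathbf J$ be block diagonal with blocks $J(w)$, and let $B$ be the linear map in (4). Then $A=\mathbf J\mathbf J^\top B$. The vector field (2) equals $\mathbf J^\top B\mathbf J$ applied to the displacement from the equilibrium, up to a quadratic remainder. These two matrices have the same nonzero eigenvalues, so Lyapunov's instability theorem applies.

Finally, suppose the targets are computed from parameters $\bar w$ with $\dot{\bar w}=\varrho(w-\bar w)$ for a fixed $\varrho>0$. This multiplies $T(\lambda)$ in (5) by $\varrho/(\varrho+\lambda)$. Scaling $D$ and $\lambda$ by a common small positive factor leaves $T(\lambda)$ unchanged and brings the multiplier arbitrarily close to one. Condition (6) persists, and the same construction applies. ∎

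### A.2 Proof of Theorem 2

(i) Put $r=M_{jk}/M_{jj}$. Apply Lemma S1 with $I=\{j,k\}$, $E_{jj}=0$ and $E_{kk}=|r|(M_{kk}-M_{jk}^2/M_{jj})$. Inverting the $2\times2$ matrix shows that row $k$ of $M_{\cdot I}(M_{II}+iE)^{-1}$ has entries
$$\frac{i|r|r}{1+i|r|}\qquad\text{and}\qquad\frac1{1+i|r|}.$$
Their absolute values sum to $\sqrt{1+r^2}$, and Theorem 1 gives the bound. In particular, $\gamma_c<1$ if some $M(w)$ is not diagonal. If $M$ is diagonal, then $(D+iM^{-1})^{-1}D$ is diagonal with entries of modulus at most one, so $\Gamma(M)=1$.

(ii) Let $k$ be adjacent to $j$. Since $\phi_k-\phi_j$ has constant sign, $f=|\phi_k-\phi_j|$ is nonnegative and $C^1$ on $\mathbb R^P$. For $\epsilon>0$, the function $f(w)+\epsilon\sqrt{1+\|w\|^2}$ attains its minimum. At a minimizer $\|\nabla f\|\le\epsilon$, and so
$$\Big|\frac{M_{jk}}{M_{jj}}-1\Big|=\frac{|\langle\nabla\phi_j,\nabla f\rangle|}{\|\nabla\phi_j\|^2}\le\frac{\epsilon}{\inf_w\|\nabla\phi_j\|}.$$
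Let $\epsilon\to0$ and apply (i). ∎

### A.3 Proof of Theorem 3

For a gap layer, the rows of $J^{-1}$ are $a^\top$ and $(e_k-e_{k-1})^\top/\sigma'(g_k)$. Hence
$$M^{-1}=aa^\top+L,\qquad L=\sum_{k=2}^Kc_k(e_k-e_{k-1})(e_k-e_{k-1})^\top,\qquad c_k=\sigma'(g_k)^{-2}\ge1.\tag{7}$$
The weights $c_k$ can independently take any values in $(1,\infty)$. Write $T=(D+iM^{-1})^{-1}D$.

**Step 1: upper bound for the anchored layer.** Put $Y=D+ie_1e_1^\top$. The matrix $Y+iL$ is symmetric, so row $k$ of $T$ is $(D_{ll}z_l)_l$, where $(Y+iL)z=e_k$. Since $D_{ll}\le|Y_{ll}|$, Lemma S2 shows that this row has Euclidean norm at most one. Thus $\Gamma\le\sqrt K$.

**Step 2: upper bound for the NQ layer.** Lemma S2 likewise gives $\|T_0\|_\infty\le\sqrt K$ for $T_0=(D+iL)^{-1}D$. Let $z$ solve $(L-iD)z=a$, and put $E=z^*Lz\ge0$ and $Q=z^*Dz\ge0$. Then $a^\top z=E+iQ$. The Sherman–Morrison formula gives
$$T=T_0-\frac{z\,a^\top T_0}{1+a^\top z},\qquad\text{so}\qquad\|T\|_\infty\le\sqrt K\Big(1+\frac{\sqrt2\,\|z\|_\infty}{1+E+Q}\Big).$$

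Let $|z|$ be the vector of moduli, and note that $|z|^\top L|z|\le E$. Multiplying $(L-iD)z=a$ by $|z|^\top$ and using the Cauchy–Schwarz inequality gives
$$\frac1K\sum_l|z_l|=|z|^\top Lz-i|z|^\top Dz\le E+Q.$$
Take $\lceil K^{2/3}\rceil$ consecutive indices that include a maximizer of $|z_l|$. One of them satisfies $|z_l|\le K^{1/3}(E+Q)$. Since all $c_k\ge1$, any two entries of $z$ in this window differ by at most $K^{1/3}\sqrt E$. Therefore
$$\|z\|_\infty\le K^{1/3}(E+Q+\sqrt E)\le\tfrac32K^{1/3}(1+E+Q),$$
and $\Gamma\le4K^{5/6}$.

**Step 3: a limiting system.** The matrix $T$ is continuous in $(c,D)$ for $c_k\ge1$ and $D\ge0$. We may therefore use $c_k=1$ and $D_{ll}=0$ in lower bounds. Fix $2\le r\le K$ and $\omega_2,\dots,\omega_r>0$, and set

- $D_{11}=\epsilon^{-r}$;
- $c_l=\epsilon^{l-r-1}$ and $D_{ll}=c_l/\omega_l$ for $2\le l\le r$;
- $c_l=1$ and $D_{ll}=0$ for $r<l\le K$.

With the convention $c_1=c_{K+1}=0$, the vector $y=Tb$ solves
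$$D_{ll}y_l+i\big[c_l(y_l-y_{l-1})+c_{l+1}(y_l-y_{l+1})+a_l\,a^\top y\big]=D_{ll}b_l .$$
Divide each row $l\le r$ by $D_{ll}$ and let $\epsilon\to0$. The system converges to
$$y_1=b_1,\qquad y_l=\frac{b_l+i\omega_ly_{l-1}}{1+i\omega_l}\quad(2\le l\le r),\qquad (M^{-1}y)_l=0\quad(l>r).\tag{8}$$
The last $K-r$ rows do not depend on $\epsilon$. The system (8) is block triangular, and its last diagonal block is a principal submatrix of $M^{-1}$, so it is nonsingular. Consequently $\Gamma\ge|y_K|$ for every solution of (8) with $\|b\|_\infty\le1$.

Fix $q\le r$. Take $b_1=1$, and for $2\le l\le q$ take $\omega_l=\sqrt{l-1}$ and $b_l=iy_{l-1}/|y_{l-1}|$. Induction gives
$$|y_l|=\frac{1+(l-1)}{\sqrt l}=\sqrt l .$$
With $q=r=K$, we obtain $\Gamma\ge\sqrt K$ for both layers. Together with Step 1, this proves (i).

**Step 4: the effect of centering.** Consider the NQ layer with $K\ge8$. Put $q=\lfloor K/4\rfloor$, $m=\lfloor K^{2/3}\rfloor$ and $r=K-m\ge q$. For $q<l\le r$, take $b_l=0$ and let $\omega_l\to\infty$, so that $y_l=y_q$.

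Let $\bar y=a^\top y$. For $l>r$, summing rows $l,\dots,K$ of (8) gives $y_l-y_{l-1}=-(K+1-l)\bar y/K$. It follows that
$$y_K=y_q-\frac{m(m+1)}{2K}\,\bar y,\qquad
\Big(1+\frac1{K^2}\sum_{j=1}^mj^2\Big)\bar y=\frac1K\Big(\sum_{l\le q}y_l+(K-q)y_q\Big).$$
In the second identity, the factor on the left is at most $2$, and the right side has modulus at least $(1-2q/K)\sqrt q\ge\sqrt q/2$. Hence
$$\Gamma\ge|y_K|\ge\sqrt q\,\Big(\frac{m(m+1)}{8K}-1\Big)=\Big(\frac1{16}+o(1)\Big)K^{5/6}.$$
Since $\Gamma\ge1$ for every $K$, this completes the proof of (ii).

**Step 5: the softmax layer.** Take $\rho=1$ and $z_l=0$ for $l\ne2$. In the coordinates $(v,\rho,z)$,
$$\nabla\phi_1=(1,\pi_1,\pi_1(e_1-\pi)),\qquad\nabla\phi_K=(1,1,0),\qquad\nabla(\phi_2-\phi_1)=\pi_2d,$$
where $d=(0,1,e_2-\pi)$. Let $d^\perp$ be the component of $d$ orthogonal to $\nabla\phi_1$.

Apply Lemma S1 with $I=\{1,2\}$ and $E=0$. We have $M_{\cdot I}M_{II}^{-1}(0,1)^\top=Jx$, where $x$ is the vector in the span of $\nabla\phi_1,\nabla\phi_2$ whose inner products with them are $0$ and $1$. This vector is $x=d^\perp/(\pi_2\|d^\perp\|^2)$. Since $\|d^\perp\|^2\le3$,
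$$\Gamma\ge\frac{|\langle\nabla\phi_K,d^\perp\rangle|}{3\pi_2}.$$
Let $z_2\to-\infty$. Then $\pi_2\to0$, and the other $\pi_l$ tend to $q=1/(K-1)\le1/2$. In the limit, $\langle\nabla\phi_1,d\rangle=q$ and
$$\langle\nabla\phi_K,d^\perp\rangle=1-\frac{q(1+q)}{\|\nabla\phi_1\|^2}\ge\frac14 .$$
Thus $\Gamma=\infty$, which proves (iii). ∎

### A.4 Proof of Corollary 1

Use the MRP of Theorem 1(ii), choosing $w$ with all $g_k\ne0$. The vector field is then $C^\infty$ near the equilibrium $w^*$.

**The limit cannot be $\theta^*$.** Condition on a state and a nonterminal successor. At $w^*$, as the reward crosses $t_{lj}$, only $\hat h_l$ changes. Every interval has positive probability, so no nonzero linear functional of $\hat h$ is almost surely constant. The conditional covariance of $\hat h$ is thus positive definite at $w^*$, and by continuity it is uniformly so nearby.

Every state is sampled with positive probability, and $J$ is invertible. Hence the centered update $\xi_t$ satisfies $\mathbb E[(e^\top\xi_t)^2\mid\mathcal F_t]\ge c>0$ near $w^*$ for all unit vectors $e$. It is also bounded there, say by $C$, so $\mathbb E[(e^\top\xi_t)^+\mid\mathcal F_t]\ge c/(2C)$. Lemma S3 gives $\mathbb P(w_t\to w^*)=0$. Since $\phi$ is a homeomorphism onto the set of strictly increasing vectors, $\mathbb P(\theta_t\to\theta^*)=0$.

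**There is no other limit.** Let $\psi$ be a primitive of $1/\sigma'$. For both activations, $\log\sigma'$ is $1$-Lipschitz. An update of state $s$ therefore changes $v$ by $\alpha_t\sum_l\hat h_l$ and changes $\psi(g_k)$ by
$$\alpha_t\Big(\sum_{l\ge k}\hat h_l-\Big(\sum_{l\ge k}a_l\Big)\sum_l\hat h_l\Big)+O(\alpha_t^2).$$
Since $\sum\alpha_t^2<\infty$, the martingale parts and the remainders have almost surely convergent sums.

Suppose that $\theta_t\to\theta^\infty$. Fix a state, let $h^\infty$ be the limit of $h$ there, and put $U_k=\sum_{l\ge k}h_l^\infty$, with $U_{K+1}=0$. Because $v$ converges and $\sum\alpha_t=\infty$, we have $U_1=0$. For $k\ge2$, the sequence $\psi(g_k)$ is bounded above, so $U_k\le0$. If the $k$th gap has a positive limit, then $\psi(g_k)$ converges and $U_k=0$.

Suppose $\theta^\infty$ has a maximal block of tied levels $j,\dots,k$ with $j<k$. Then $U_j=U_{k+1}=0$, so the $h_l^\infty$ sum to zero over the block. They increase strictly over the block because the $\tau_l$ do. Hence $U_k=h_k^\infty>0$, a contradiction. There are therefore no ties, all $U_k$ vanish, and $\theta^\infty=\theta^*$. ∎

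### A.5 Proof of Theorem 4

**Step 1: a curve in parameter space.** Let $\tilde M$ be the leading $(K-1)\times(K-1)$ block of $M$, and define
$$\chi(w)=\tilde M^{-1}(M_{kK})_{k<K},\qquad X(w)=\nabla\phi_K-\sum_{k<K}\chi_k\nabla\phi_k .$$
The field $X$ is locally Lipschitz, nonzero, and orthogonal to $\nabla\phi_k$ for $k<K$. Let $W(u)$ be its maximal integral curve with $W(0)=w^\circ$. The first $K-1$ outputs are constant along this curve. The top gap $x(u)=\phi_K(W(u))-\theta_{K-1}^\circ$ is positive and satisfies $x'=\|W'\|^2>0$.

By the Cauchy–Schwarz inequality, the curve has finite length on any bounded interval on which $x$ is bounded. It is therefore defined for all $u\le0$, and it can cease to exist at a finite $u>0$ only if $x\to\infty$. Fix $u_*>0$ with $x(u_*)\le2\Delta$.

Put $b=8H\Delta$. The set
$$\mathcal C=\{W(u):|u|\le2^Hu_*,\ x(u)\le b\}$$
is compact. Choose $\delta\in(0,\kappa/(6K)]$ with $\delta\|\chi\|_\infty\le\kappa/6$ on $\mathcal C$, and put $p=2K\delta\le\kappa/3$.

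For the two gap layers, block inversion and (7) give
$$|\chi_k|=\frac{|(M^{-1})_{kK}|}{(M^{-1})_{KK}}\le1,\qquad x'=\frac1{(M^{-1})_{KK}}\le1 .$$
Hence $u_*=\Delta$ and $\delta=\kappa/(6K)$ are admissible for them.

**Step 2: the MRP.** Let $C_0=0$, $C_k=\tau_k+\kappa/3$ for $1\le k\le K-2$, and $C_{K-1}=\tau_K+\delta-p$. From state $s$, the process

- terminates with reward $\theta_k^\circ$ with probability $C_k-C_{k-1}$, for each $k<K$;
- terminates with reward $\theta^\circ_{K-1}+b$ with probability $1-\tau_K-\delta$;
- moves to $s-1$ with reward $r=\theta_{K-1}^\circ-\gamma(\theta_K^\circ+\Delta)$ with probability $p$.

For $s=1$, the last outcome means termination with reward $r+\gamma\theta_j(0)$. Here $j$ is uniform and $\theta(0)=(\theta_1^\circ,\dots,\theta_{K-1}^\circ,\theta_{K-1}^\circ+b)$ is a fixed vector.

For $k<K$ we have $C_{k-1}+p\le\tau_k-\kappa/3$ and $C_k\ge\tau_k+\kappa/3$. Therefore, whatever the successor's estimates,
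$$h_k(s)\,\big(\theta_k(s)-\theta_k^\circ\big)\le-\frac\kappa3\,|\theta_k(s)-\theta_k^\circ|\qquad(k<K).\tag{9}$$

Write $x_s=\theta_K(s)-\theta_{K-1}^\circ$, so that $x_0=b$. Suppose that $0<x_s<b$ and that $\theta_j(s-1)<\theta_K^\circ+\Delta$ for all $j<K$. The first $K-1$ bootstrapped atoms then lie below $\theta^\circ_{K-1}$. The last has mass $2\delta$ and lies at $\theta^\circ_{K-1}+\gamma(x_{s-1}-2\Delta)$. Hence
$$h_K(s)\in\delta\operatorname{Sgn}\big(\gamma(x_{s-1}-2\Delta)-x_s\big),\qquad\operatorname{Sgn}(0)=[-1,1].\tag{10}$$

Define $x_0^*=b$ and $x_s^*=\gamma(x_{s-1}^*-2\Delta)$. Since $\gamma^H\ge1/2$,
$$b>x_1^*\ge x_s^*\ge b/2-2H\Delta=2H\Delta\qquad(1\le s\le H).$$
Consider the array with $\theta_k(s)=\theta_k^\circ$ for $k<K$ and $x_s=x_s^*$. Each $\tau_k$ lies inside the jump of the target distribution function at $\theta_k(s)$, at distance at least $\delta$ from both ends. This array therefore equals both $\theta^-$ and $\theta^+$, and $\eta\ge\delta$ in Theorem 5.

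**Step 3: reduction to the curve.** Put $t_s=(2^s-1)u_*/\delta$. We claim that on $[0,t_H]$,
$$\theta_k(s)=\theta_k^\circ\ \ (k<K)\qquad\text{and}\qquad x_s\le x_1^*\qquad\text{for all } s\ge1.\tag{11}$$
Let $e=(\theta_k(s)-\theta_k^\circ)_{k<K}$, so that $\dot e=\tilde M\big((h_k)_{k<K}+\chi h_K\big)$. While (11) holds, $\dot e=0$, and hence $\dot w(s)=h_K(s)X(w(s))$. By uniqueness for this equation,
$$w(s)=W(u_s),\qquad u_s(t)=\int_0^th_K(s)\,dt'.$$
In particular $x_s>0$. Then (10) gives $|\dot u_s|\le\delta$, so $w(s)\in\mathcal C$.

Suppose (11) holds on $[0,t]$ with $t<t_H$. For a short further time, continuity preserves both the conditions for (10) and the bound $\delta\|\chi\|_\infty\le\kappa/3$. Put $V=e^\top\tilde M^{-1}e$. The matrix $\tilde M^{-1}$ is locally Lipschitz in time, so (9) gives, almost everywhere,
$$\dot V\le-2\big(\kappa/3-\delta\|\chi\|_\infty\big)\|e\|_1+O(V)\le O(V).$$
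By Gronwall's inequality, $V$ stays zero. Moreover, (10) gives $\dot x_s=\|X\|^2h_K(s)<0$ whenever $x_1^*<x_s<b$. Thus (11) persists beyond $t$. Since (11) is a closed condition, the claim follows.

**Step 4: doubling.** We show by induction that $u_s\le u_*$ on $[0,t_s]$. For $s=1$ this follows from $\dot u_1\le\delta$. If it holds for $s-1$, then $x_{s-1}\le2\Delta$ on $[0,t_{s-1}]$. Because $x_s>0$, (10) gives $\dot u_s=-\delta$ on that interval. For $t_{s-1}\le t\le t_s=2t_{s-1}+u_*/\delta$,
$$u_s(t)\le-\delta t_{s-1}+\delta(t-t_{s-1})\le u_*.$$
Hence $x_H\le2\Delta$ on $[0,t_H]$, and $x_H^*-x_H\ge2H\Delta-2\Delta\ge H\Delta$. This proves (i).

**Step 5: the identity layer.** By (9), the first $K-1$ estimates do not move. If $x_s<0$, then $h_K(s)\ge\tau_K-C_{K-2}-p>0$. So $x_s\ge0$ at all times, and the estimates never cross. By (10) and induction on $s$, we have $x_s\le x_s^*$ at all times. Once $x_{s-1}$ has settled at $x_{s-1}^*$, the value $x_s$ rises at speed at least $\delta$ until it reaches $x_s^*$, where it stays. Each state takes time at most $b/\delta$, which proves (ii).

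Finally, let $\tau_k=k/(K+1)$. Then $m=1-\tau_K-\delta>1/(2K)$. The true return from $H$ is at least $\theta^\circ_{K-1}+x_1^*$ with probability at least $m+pm>m+\delta=1-\tau_K$. Its $\tau_K$-quantile is therefore at least $\theta^*_K(H)$. ∎

### A.6 Proof of Theorem 5

Put $\lambda=\eta/(2\bar\alpha)$. We may assume $nKe^{-\lambda\varepsilon'}\le\nu/10$, since the bound is otherwise trivial. Let $u=\theta_t-\theta^+$, let $m$ be its largest entry, and define
$$V_t=\sum_{s,k}e^{\lambda u_k(s)} .$$
Each row of $\theta^+$ is nondecreasing. By the rearrangement inequality, sorting cannot increase $\sum_ke^{\lambda\theta_k(s)}e^{-\lambda\theta_k^+(s)}$. Let $\bar h_k(s)$ be the conditional mean of $\hat h_k$ given $S_t=s$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\lambda\alpha_t\le\eta/2$, we get
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+\lambda\alpha_t\sum_{s,k}\mu(s)e^{\lambda u_k(s)}\big(\bar h_k(s)+\eta/2\big).\tag{12}$$

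Suppose first that $m\ge\varepsilon$. If $u_k(s)\ge m-\varepsilon'$, then for every $j$ and every successor $s'$, including $\dagger$,
$$u_k(s)-\gamma u_j(s')\ge(1-\gamma)m-\varepsilon'\ge\varepsilon'.$$
Hence $\bar h_k(s)\le-\eta$ at these entries. The remaining entries contribute at most $nKe^{-\lambda\varepsilon'}V_t\le\nu V_t/10$ to $V_t$. The sum in (12) is therefore at most
$$-\frac\nu2\cdot\frac9{10}V_t+2\cdot\frac\nu{10}V_t=-\frac\nu4V_t .$$
If instead $m<\varepsilon$, then $V_t\le nKe^{\lambda\varepsilon}$, and the sum in (12) is at most $2V_t$. In both cases,
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-\lambda\alpha_t\nu/4)V_t+3\lambda\alpha_tnKe^{\lambda\varepsilon}.$$
Iterating, and using $V_0\le nKe^{\lambda\operatorname{dist}(\theta_0)}$ with the condition on $\sum\alpha_t$, gives
$$\mathbb EV_N\le nK+12nKe^{\lambda\varepsilon}/\nu .$$
By Markov's inequality, some entry of $\theta_N-\theta^+$ exceeds $2\varepsilon$ with probability at most $13nKe^{-\lambda\varepsilon}/\nu$. The same argument applies to $\theta^--\theta_t$. Adding the two bounds and using $\varepsilon\ge\varepsilon'$ proves the first assertion.

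For the second, fix $\varepsilon$ and apply the first assertion conditionally from time $N_0=\lfloor N^{\nu/6}\rfloor$ to time $N$. Sorting is nonexpansive in the maximum norm, so
$$\operatorname{dist}(\theta_{N_0})\le\operatorname{dist}(\theta_0)+\sum_{t<N_0}\alpha_t .$$
The ratio $\sum_{t<N_0}\alpha_t\big/\sum_{N_0\le t<N}\alpha_t$ tends to $0$ if $\beta<1$, and to $\nu/(6-\nu)<\nu/4$ if $\beta=1$. The step-size condition therefore holds for all large $N$. It follows that $\mathbb P(\operatorname{dist}(\theta_N)>2\varepsilon)\le Ce^{-cN_0^\beta}$ for constants $C,c>0$. These bounds are summable, and the Borel–Cantelli lemma completes the proof. ∎

## B Supporting Lemmas

**Lemma S1.** *Let $M$ be positive definite, let $I\subseteq\{1,\dots,K\}$, and let $E$ be a nonnegative diagonal matrix indexed by $I$. Then*
$$\Gamma(M)\ge\|M_{\cdot I}(M_{II}+iE)^{-1}\|_\infty .$$

*Proof.* By continuity, we may assume that $E$ is positive. The matrix $D+iM^{-1}$ is invertible for every diagonal $D\ge0$, so continuity also lets us take $D=E^{-1}$ on $I$ and $D=0$ elsewhere. If $(D+iM^{-1})y=Db$, then $y=Mf$, where $f=-iD(b-y)$ is supported on $I$. Since $iEf_I=b_I-y_I$, we obtain $(M_{II}+iE)f_I=b_I$. Thus $y=M_{\cdot I}(M_{II}+iE)^{-1}b_I$ for every $b$. ∎

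**Lemma S2.** *Let $L$ be as in (7), and let $Y$ be diagonal with $\operatorname{Re}Y_{ll}>0$ and $\operatorname{Im}Y_{ll}\ge0$. If $(Y+iL)z=e_k$, then $\sum_l|Y_{ll}z_l|^2\le1$.*

*Proof.* We use the series and parallel reduction of a resistor–capacitor ladder. Let $\mathcal Q$ be the closed first quadrant of $\mathbb C$. It is closed under addition, and $|A+B|^2\ge|A|^2+|B|^2$ for $A,B\in\mathcal Q$.

Put $y_l=Y_{ll}z_l$ and $I_l=y_1+\dots+y_l$. We claim that, for $0\le l<k$,
$$I_l=A_lz_{l+1}\ \text{ for some }A_l\in\mathcal Q,\qquad|I_l|^2\ge\sum_{j\le l}|y_j|^2 .$$
This holds for $l=0$ with $A_0=0$. If it holds for $l-1$, then $I_l=Bz_l$ with $B=A_{l-1}+Y_{ll}\in\mathcal Q\setminus\{0\}$, and so $|I_l|^2\ge|I_{l-1}|^2+|y_l|^2$. Summing the first $l$ equations gives $I_l=ic_{l+1}(z_{l+1}-z_l)$. Hence
$$z_{l+1}=I_l\Big(\frac1B+\frac1{ic_{l+1}}\Big).$$
The bracket is a nonzero element of the closed fourth quadrant, so its reciprocal $A_l$ lies in $\mathcal Q$. This proves the claim.

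By symmetry, $I'=\sum_{j>k}y_j$ equals $A'z_k$ for some $A'\in\mathcal Q$, and $|I'|^2\ge\sum_{j>k}|y_j|^2$. Summing all $K$ equations gives $1=(A_{k-1}+Y_{kk}+A')z_k$. Therefore
$$1\ge|I_{k-1}|^2+|y_k|^2+|I'|^2\ge\sum_j|y_j|^2 .\qquad∎$$

**Lemma S3** (Pemantle, 1990, Theorem 1). *Let $w_{t+1}=w_t+\alpha_t(f(w_t)+\xi_t)$ in Euclidean space, where $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\alpha_t\asymp t^{-\beta}$ with $1/2<\beta\le1$. Suppose that $f$ is $C^2$ near $w^*$, that $f(w^*)=0$, and that the Jacobian of $f$ at $w^*$ has an eigenvalue with positive real part. Suppose also that there are $c,C>0$ such that, whenever $w_t$ lies in some neighborhood of $w^*$, we have $\|\xi_t\|\le C$ and $\mathbb E[(e^\top\xi_t)^+\mid\mathcal F_t]\ge c$ for every unit vector $e$. Then $\mathbb P(w_t\to w^*)=0$.*
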